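\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Ri}{R^{(i)}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{On the Optimal Correction of the Benjamini--Hochberg Method for Two-Sided Tests of Correlated Normal Means, with Known or Unknown Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far must the critical constants of the Benjamini--Hochberg (BH) method be lowered to keep its false discovery rate (FDR) guarantee when $d$ correlated normal means are tested against two-sided alternatives? Sarkar (2023) gave a valid stepup method that depends on the multiple correlations $\rho_i$, assumed known. Its constants can fall below those of BH by a power of $d$. We show that, at a fixed level, the smallest divisor of the constants that preserves the BH bound whenever all $\rho_i/\sqrt{1-\rho_i^2}\le\theta$ is asymptotic to $\theta\sqrt{\log d}/(2\sqrt{\pi})$. A vanishing randomization of the level attains this value. A closed-form nonrandomized method, valid in finite samples for $z$- and $t$-tests, attains twice this value. We also solve Sarkar's open problem on marginal $t$-tests with a completely unknown covariance matrix: weights computed from the sample multiple correlations control the FDR in finite samples, again with a divisor of order $\sqrt{\log d}$.
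\end{abstract}

\section{Introduction}

When $d_0$ of $d$ null hypotheses are true and the $p$-values are independent, the level $\alpha$ method of \citet{BH95}, the BH method, satisfies
\begin{equation}\label{goal}
\FDR\le d_0\alpha/d .
\end{equation}
Under arbitrary dependence, (\ref{goal}) holds once the critical constants are divided by $L_d=\sum_{r=1}^d1/r$ \citep{BY01}. It was long conjectured that two-sided tests of correlated normal means need no correction. \citet{S23} approached this conjecture by dividing each squared $z$- or $t$-statistic by $w_i=1-\rho_i^2$, where $\rho_i$ is the multiple correlation of the $i$th variable with the others. He proved that a recalibrated BH method applied to these statistics controls the FDR when the correlations are known. He left open the case of marginal $t$-tests with unknown variances and correlations.

\citet{SZ25} and \citet{GS25} developed this idea into a family of shifted BH methods. \citet{GS26} used it to bound the FDR of the BH method itself. They also treated estimated correlations through confidence bounds, starting from $z$-test $p$-values, so that the variances are in effect known. These arguments lose a power of $d$. For $z$-tests with a common $w_i=w$ and fixed $\alpha$, Sarkar's constant at rank $d^{\beta}$ is smaller than that of BH by the factor $d^{(1-w)\beta+o(1)}$, and the bound of \citet[Theorem 3.1]{GS26} exceeds (\ref{goal}) by the factor $d^{1-w+o(1)}$.

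Some correction is necessary. \citet{D26} disproved the conjecture, and \citet{L26} showed that the FDR can be of order $\alpha\sqrt{\log(1/\alpha)}$. In the other direction, \citet{W26} bounded the FDR for $z$-tests by $x\{1+\log(1/x)\}$, where $x=e\,d_0\alpha/d<1$, and proved uniform FDR consistency for marginal $t$-tests at each fixed sample size. These results do not determine the correction that a given amount of correlation requires for (\ref{goal}).

This paper determines that correction in terms of $\theta_i=\rho_i/\sqrt{1-\rho_i^2}$. Theorem 1 shows that, in both settings of \citet{S23}, it suffices to divide the $i$th set of constants by $1+\theta_i\sqrt{(\log d)/\pi}$. Theorem 2 solves his open problem with a method of the same form, using the sample multiple correlations. Theorems 3 and 4 show that the order $\sqrt{\log d}$ cannot be improved and identify the best constant. For $z$-tests, the main estimate in Theorem 1 is close to an inequality of \citet{W26}, as Remark 1 explains. Our principal contributions are Theorems 2--4.

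Section 2 collects the formulas we need. Section 3 contains the results and their proofs, Section 4 treats two special cases, and Section 5 discusses what remains open.

\section{Preliminaries}

Let $P_1,\ldots,P_d$, $d\ge2$, be $p$-values for $H_i:\mu_i=0$ against $\mu_i\ne0$, and let $I_0$ index the true nulls. A stepup test has constants $0<\alpha_{j1}\le\cdots\le\alpha_{jd}<1$ for each $j$. It finds
\[
R=\max\{r:\#\{j:P_j\le\alpha_{jr}\}\ge r\}
\]
and rejects the $H_j$ with $P_j\le\alpha_{jR}$, of which there are exactly $R$. It rejects nothing if no $r$ qualifies. The \emph{weighted BH method with levels} $q_1,\ldots,q_d$ takes $\alpha_{jr}=q_jr/d$. Let $\Ri$ be the value of $R$ when $P_i$ is replaced by $0$ and the constants are left unchanged. The following facts are standard \citep{BY01,S02}.

\begin{lemma}\label{loo}
For any stepup test, even with data-dependent constants,
\[
\FDR=\sum_{i\in I_0}F_i,\qquad F_i=\E\,\frac{\ind(P_i\le\alpha_{i\Ri})}{\Ri}.
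\]
If $P$ is uniform, $0<q\le1$, and $N$ is any random element of $\{1,\ldots,d\}$, then $\E\{\ind(P\le qN/d)/N\}\le qL_d/d$.
\end{lemma}

{\it Proof.} Replacing $P_i$ by $0$ does not change the count at any $r$ with $P_i\le\alpha_{ir}$. Hence $H_i$ is rejected if and only if $P_i\le\alpha_{i\Ri}$, and then $R=\Ri$. The second claim follows from $\ind(P\le qN/d)/N\le\ind(P\le q)/\lceil dP/q\rceil$. \eop

We take $\Sigma$ positive definite and, after rescaling, with unit diagonal. Thus $w_i=1-\rho_i^2=1/(\Sigma^{-1})_{ii}$. Let $Z\sim N_d(\mu,\Sigma)$ with $\mu_i=0$, and put $b=\Sigma_{-i,i}$, $C=\Sigma_{-i,-i}-bb'$ and $\beta=C^{-1/2}b$. Regression on $Z_i$ and the Sherman--Morrison formula give
\begin{equation}\label{reg}
C^{-1/2}(Z_{-i}-\mu_{-i})\mid Z_i\ \sim\ N_{d-1}(Z_i\beta,I),\qquad \|\beta\|=\theta_i .
\end{equation}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $G=2(1-\Phi)$. The function $-\log G$ is increasing and convex, and
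\begin{equation}\label{tail}
G(c+x)\le e^{-cx-x^2/2}G(c),\qquad c,x\ge0 .
\end{equation}

\begin{lemma}\label{haz}
Let $X$ have a positive continuous density on an interval and a nondecreasing hazard rate. Let $x(u)$ be its upper $u$-quantile and $\bar x(u)=\E\{X\mid X\ge x(u)\}$. For $k\ge1$, both $x(u/k)-x(u)$ and $\bar x(u/k)-\bar x(u)$ are nondecreasing in $u$, and the second is at most the first.
\end{lemma}

{\it Proof.} The derivative $-dx/d\log u$ is the reciprocal of the hazard rate at $x(u)$, so it is nondecreasing in $u$. This gives the claim for $x$. The others follow from $\bar x(u)=\int_0^1x(uy)\,dy$. \eop

\section{Main Results}

\subsection{$z$- and $t$-tests with known correlations}

For $z$-tests, we observe $Z\sim N_d(\mu,\Sigma)$ and use $P_i=G(|Z_i|)$. For $t$-tests, we observe $Z\sim N_d(\mu,\sigma^2\Sigma)$ and an independent $V\sim\sigma^2\chi^2_m$, with $\sigma$ unknown, and $P_i$ is the two-sided $t_m$ $p$-value of $Z_i/\sqrt{V/m}$. Let $c(u)$ be the two-sided level $u$ critical value of the relevant statistic, and define
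\[
D(u)=\frac{h(u/d)-h(u)}{\pi},\qquad
h(u)=\begin{cases}u^{-1}e^{-c(u)^2/2}&\text{for $z$-tests},\\ u^{-1}\{1+c(u)^2/m\}^{-m/2}&\text{for $t$-tests}.\end{cases}
\]

\begin{theorem}\label{T1}
Let $0<\alpha<1$ and
\[
K_i=\min\{\,1+\theta_iD(\alpha),\ \ 1+\tfrac12\theta_i^2\log d,\ \ L_d\,\}.
\]
In both settings, the weighted BH method with any fixed levels $q_j\le\alpha$ has $\FDR\le d^{-1}\sum_{i\in I_0}q_iK_i$. In particular, the levels $q_i=\alpha/K_i$ give (\ref{goal}). Moreover, $D(\alpha)\le\sqrt{(\log d)/\pi}$, and for $t$-tests also $D(\alpha)\le\sqrt{(m+1)/(2\pi)}$.
\end{theorem}

The resulting method is BH applied to the $K_iP_i$. It is the ordinary BH method when $\Sigma=I$, and it always makes every rejection of the Benjamini--Yekutieli method. The proof uses the following lemma.

\begin{lemma}\label{tv}
Let $Q_a=\frac12N(a\beta,I)+\frac12N(-a\beta,I)$, with $\|\beta\|=\theta$. For $a\ge a'\ge0$, the total variation distance between $Q_a$ and $Q_{a'}$ is at most
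\[
\min\{\theta(a-a')/\sqrt{2\pi},\ \theta^2(a^2-a'^2)/4\}.
\]
\end{lemma}

{\it Proof.} Only the coordinate along $\beta$ matters. Its density is $p_s(x)=\{\phi(x-s)+\phi(x+s)\}/2$, where $s=a\theta$. Since $\partial_sp_s(x)=\{\phi'(x+s)-\phi'(x-s)\}/2$,
\[
\tfrac12\|\partial_sp_s\|_1\le\tfrac12\min\{\|\phi'\|_1,\ s\|\phi''\|_1\}=\min\{\phi(0),\ 2s\phi(1)\}.
\]
Integrate in $s$ and use $\phi(1)<1/4$. \eop

{\it Proof of Theorem 1.} Take $\sigma=1$, fix $i\in I_0$, and put $u_r=q_ir/d$. As in \citet{BY01}, summation by parts in $F_i=(q_i/d)\sum_r\Pr(\Ri=r\mid P_i\le u_r)$ gives
\begin{equation}\label{abel}
\frac{dF_i}{q_i}=1+\sum_{r=1}^{d-1}\left\{\Pr(\Ri>r\mid P_i\le u_{r+1})-\Pr(\Ri>r\mid P_i\le u_r)\right\}.
\end{equation}

For $t$-tests, write $|Z_i|=\varrho B$ and $V=\varrho^2(1-B^2)$. Here $\varrho^2\sim\chi^2_{m+1}$ is independent of $B$, whose density is proportional to $(1-x^2)^{m/2-1}$ on $(0,1)$. For $z$-tests, put $\varrho=1$ and $B=|Z_i|$, and ignore $V$ below. In both cases $P_i$ is the upper tail probability of $B$. The density of $B$ is log-concave or increasing, so Lemma \ref{haz} applies to its upper quantile function $x(\cdot)$.

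Let $Y$ be uniform and independent of $\varrho$, and put $A_u=\varrho\,x(uY)$ and $V_u=\varrho^2-A_u^2$. Then $(A_u,V_u)$ has the law of $(|Z_i|,V)$ given $P_i\le u$. As $u$ increases, $A_u$ decreases and $V_u$ increases.

Let $g_r(a,v)=\Pr(\Ri>r\mid |Z_i|=a,V=v)$. This is nonincreasing in $v$, because increasing $v$ increases all the other $p$-values. By (\ref{reg}), it is the $Q_a$-probability of a set that does not depend on $a$. Therefore the $r$th summand in (\ref{abel}) is at most $\E\{g_r(A_{u_{r+1}},V_{u_r})-g_r(A_{u_r},V_{u_r})\}$, to which Lemma \ref{tv} applies. The resulting bounds telescope:
\begin{equation}\label{tele}
\frac{dF_i}{q_i}\le1+\min\left\{\frac{\theta_i}{\sqrt{2\pi}}\,\E(A_{q_i/d}-A_{q_i}),\ \frac{\theta_i^2}{4}\,\E(A^2_{q_i/d}-A^2_{q_i})\right\}.
\end{equation}

Since $\E\{|Z_i|\ind(|Z_i|\ge a)\}=2\phi(a)$, integration over $V$ gives $\E A_u=\sqrt{2/\pi}\,h(u)$. The first entry of the minimum is thus $\theta_iD(q_i)$, and $D(q_i)\le D(\alpha)$ by Lemma \ref{haz}.

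For the second entry, $-d\,\E A_u^2/d\log u$ equals $\E\varrho^2$ times the mean excess of $B^2$ over $x(u)^2$. The density of $B^2$ at $y$ is proportional to $y^{-1/2}e^{-y/2}$ for $z$-tests and to $y^{-1/2}(1-y)^{m/2-1}$ for $t$-tests. Removing the decreasing factor $y^{-1/2}$ can only increase the mean excess, which is therefore at most $2$ and $2/(m+2)$, respectively. So $\E(A^2_{q_i/d}-A^2_{q_i})\le2\log d$ in both cases. With Lemma \ref{loo}, we obtain $F_i\le q_iK_i/d$.

Finally, $\sqrt{2\pi}D(\alpha)\le\sqrt{2\pi}D(1)=\E A_{1/d}-\E|Z_i|$. Among events of probability $1/d$, the upper tail of $|Z_i|$ maximizes the conditional mean of $|Z_i|$. By Lemma \ref{haz} and (\ref{tail}), the last difference is thus at most $G^{-1}(1/d)\le\sqrt{2\log d}$. For $t$-tests it is also at most $\E\varrho\le\sqrt{m+1}$. \eop

\begin{remark}\rm
In a proof about the Simes test, \citet[inequality (3.6)]{W26} uses the same quantile coupling. For $Z=\rho U+\sqrt{1-\rho^2}\,\zeta$, with $U,\zeta$ independent standard normals, he bounds $\E\sup_{a\le c\le b}\Pr(|Z|\ge c\mid U)/G(c)$ by $1+\rho(b-a)/\sqrt{2\pi(1-\rho^2)}$. Combined with Lemma \ref{loo}, this gives a slightly weaker form of the first entry of $K_i$ for $z$-tests. Such likelihood ratio envelopes also appear in \citet{L26}.
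\end{remark}

\subsection{Marginal $t$-tests with unknown covariance matrix}

Now let $X\sim N_d(\mu,\Sigma)$ and the Wishart matrix $S\sim W_d(m,\Sigma)$ be independent, with $\Sigma$ completely unknown. A normal sample of size $m+1$ leads to this model, which underlies Hotelling's $T^2$ test. Let $P_i$ be the two-sided $t_m$ $p-$value of $T_i=X_i/\sqrt{S_{ii}/m}$, and let $c(u)$ be the two-sided $t_m$ critical value. Fix $\epsilon\in(0,1)$ and put
\[
\hat\rho_i^2=1-\frac1{S_{ii}(S^{-1})_{ii}},\qquad
\hat\theta_i^2=\frac{m-d+1}{m}\cdot\frac{\hat\rho_i^2}{1-\hat\rho_i^2},\qquad u_0=\frac{\epsilon\alpha}{dL_d},
\]
\[
D_*=\frac m{m-1}\left\{1+\frac{c(u_0)^2}m\right\}^{1/2}\frac{c(u_0)-c(\alpha)}{\sqrt{2\pi}} .
\]

\begin{theorem}\label{T2}
Let $m\ge d\ge4$ and $0<\alpha<1$. The weighted BH method with the data-dependent levels
\begin{equation}\label{qhat}
q_i=\alpha\max\left\{\frac{1-\epsilon}{1+\hat\theta_iD_*},\ \frac{\epsilon}{L_d}\right\}
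\end{equation}
has $\FDR\le d_0\alpha/d$ for every $\mu$ and every positive definite $\Sigma$.
\end{theorem}

The same matrix $S$ supplies the standard errors and the weights, and the sample is not split. The next lemma, a variant of Newton's theorem on potentials, will show that underestimation of $\theta_i$ does no harm on average.

\begin{lemma}\label{newton}
Let $g\in\mathbb R^k$, $k\ge3$, have independent coordinates, with $g_1\sim N(a,\sigma^2)$, $a>0$, $\sigma\le1$, and the others standard normal. Then $\E\|g\|^{-1}\le1/a$.
\end{lemma}

{\it Proof.} Using $\|g\|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-t^2\|g\|^2/2}dt$ and $(1+t^2)^{-(k-1)/2}\le(1+\sigma^2t^2)^{-1}$, we get
\[
\E\|g\|^{-1}\le\sqrt{\frac2\pi}\int_0^\infty(1+\sigma^2t^2)^{-3/2}\exp\left\{-\frac{a^2t^2}{2(1+\sigma^2t^2)}\right\}dt .
\]
The substitution $y=t/\sqrt{1+\sigma^2t^2}$ bounds this by $\sqrt{2/\pi}\int_0^\infty e^{-a^2y^2/2}dy=1/a$. \eop

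{\it Proof of Theorem 2.} The method is invariant under rescaling of the coordinates, so we may assume unit variances. Fix $i\in I_0$ and write $\hat K=1+\hat\theta_iD_*$. Let $\mathcal A$ be the event that the first entry attains the maximum in (\ref{qhat}). By Lemma \ref{loo}, $\mathcal A^c$ contributes at most $\epsilon\alpha/d$ to $F_i$. The threshold $u=q_i\Ri/d$ lies in $[u_0,\alpha]$, and on $\mathcal A$ we have $1/\Ri=(1-\epsilon)\alpha/(d\hat Ku)$. It therefore suffices to prove
\begin{equation}\label{target}
\E\,\frac{\ind(P_i\le u)}{\hat Ku}\le1 .
\end{equation}

{\it Step 1: conditioning.} Write $S=Y'Y$, where $Y$ has $m$ independent $N_d(0,\Sigma)$ rows. Stack $(X-\mu)'$ on top of $Y$. The $i$th column of the resulting matrix is a standard normal vector, which we write as
\[
x=\varrho\begin{pmatrix}s\sin\psi\\ v\cos\psi\end{pmatrix},\qquad s=\pm1,\quad \|v\|=1,\quad 0\le\psi<\pi/2 .
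\]
The variables $\varrho,s,v,\psi$ are independent, $\psi$ has the log-concave density proportional to $\cos^{m-1}\psi$, and $|T_i|=\sqrt m\tan\psi$. Its upper $p$-quantile is $\psi(p)=\arctan\{c(p)/\sqrt m\}$.

By (\ref{reg}), the other columns, multiplied on the right by $C^{-1/2}$, form the matrix $M=x\beta'+N$, where $N$ has independent standard normal entries and is independent of $x$. From now on we condition on $(\varrho,s,v)$. The $P_j$, $j\ne i$, are functions of $M$. So are all the $\hat\rho_j$, since they depend on the $i$th column of $Y$ only through its direction $v$. Hence $\hat K$ and $u$ are functions of $M$ that do not involve $\psi$.

Let $f_\psi$ and $\E_\psi$ denote the density of $M$ and the expectation given $\psi$. The conditional version of the left side of (\ref{target}) is
\begin{equation}\label{cond}
\int\frac1{\hat K(M)}\int_0^1f_{\psi(u(M)y)}(M)\,dy\,dM .
\end{equation}
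If $\theta_i=0$, then $f_\psi$ does not depend on $\psi$ and (\ref{cond}) is at most $1$. So assume $a:=\varrho\theta_i>0$. Since $u_0\le u\le\alpha$,
\begin{equation}\label{ftc}
f_{\psi(uy)}\le f_{\psi(u_0y)}+\int_{\psi(\alpha y)}^{\psi(u_0y)}(-\partial_\psi f_\psi)_+\,d\psi .
\end{equation}
Let $e=\beta/\theta_i$, let $n_0'$ be the first row of $N$, and let $\Xi$ consist of its other rows. Differentiating the normal density gives
\[
-\partial_\psi f_\psi=aWf_\psi,\qquad W=(v'\Xi e)\sin\psi-(s\,n_0'e)\cos\psi\sim N(0,1).
\]

{\it Step 2: the estimated weight.} Put $\kappa=D_*/\sqrt m$. We claim that
\begin{equation}\label{two}
\E_\psi\frac1{\hat K}\le\frac1{1+\kappa a\cos\psi},\qquad
\E_\psi\frac{W_+}{\hat K}\le\frac1{\sqrt{2\pi}}\cdot\frac1{1+\kappa a\cos\psi}.
\end{equation}
The last $m$ rows of $M$ form $\tilde Y=(\varrho\cos\psi)v\beta'+\Xi$. Let
\[
g=\tilde Y'v=(a\cos\psi)e+\Xi'v,\qquad Q=\Xi'(I-vv')\Xi .
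\]
Then $Q\sim W_{d-1}(m-1,I)$ is independent of $(g,W)$, and $\tilde Y'\tilde Y=Q+gg'$. Thus $\hat\rho_i^2=g'(Q+gg')^{-1}g$, and
\begin{equation}\label{rep}
\frac{\hat\rho_i^2}{1-\hat\rho_i^2}=g'Q^{-1}g=\frac{\|g\|^2}{\chi^2},
\end{equation}
where $\chi^2\sim\chi^2_{m-d+1}$ is independent of $(g,W)$. Here we use the classical fact that $\|g\|^2/g'Q^{-1}g\sim\chi^2_{n-k+1}$ for $Q\sim W_k(n,I)$, $n\ge k$, and fixed $g\neq0$ \citep[Theorem 3.2.12]{M82}. With $\hat a=\sqrt m\,\hat\theta_i$, it follows that $\E_\psi(1/\hat a\mid g,W)\le1/\|g\|$.

As $d-1\ge3$, Lemma \ref{newton} gives $\E_\psi(1/\hat a)\le1/(a\cos\psi)$. Given $W$, the coordinate $e'g$ is $N(a\cos\psi+W\sin\psi,\cos^2\psi)$, and the coordinates of $g$ orthogonal to $e$ remain independent standard normals. So the lemma also gives $\E_\psi(1/\hat a\mid W)\le1/(a\cos\psi)$ on $\{W\ge0\}$. Now $1/\hat K=J(1/\hat a)$, where $J(y)=y/(y+\kappa)$ is increasing and concave. Jensen's inequality and $\E W_+=1/\sqrt{2\pi}$ prove (\ref{two}).

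{\it Step 3: integration.} By Lemma \ref{haz},
\[
\psi(u_0y)-\psi(\alpha y)\le\psi(u_0)-\psi(\alpha)\le\Delta:=\{c(u_0)-c(\alpha)\}/\sqrt m .
\]
By (\ref{ftc}), (\ref{two}), the monotonicity of the cosine, and the concavity of $J$, the quantity (\ref{cond}) is at most
\begin{equation}\label{last}
\int_0^1\frac{1+a\Delta/\sqrt{2\pi}}{1+\kappa a\cos\psi(u_0y)}\,dy\le\frac{1+a\Delta/\sqrt{2\pi}}{1+\kappa a/\bar z},\qquad
\bar z=\E\{\sec\psi\mid\psi\ge\psi(u_0)\}.
\end{equation}
The density of $\cos\psi$ at $z$ is proportional to $z^{m-1}(1-z^2)^{-1/2}$. Removing the increasing factor $(1-z^2)^{-1/2}$ can only increase the conditional mean of $1/z$. Therefore
\[
\bar z\le\frac m{m-1}\sec\psi(u_0)=\frac m{m-1}\{1+c(u_0)^2/m\}^{1/2}.
\]
Hence $\kappa/\bar z\ge\Delta/\sqrt{2\pi}$, and (\ref{last}) is at most $1$ for every $a$. This proves (\ref{target}). \eop

\begin{remark}\rm
Fix $\alpha$, take $\epsilon=1/L_d$, and let $d\to\infty$ and $m-d\to\infty$ with $\theta_i$ bounded. Then $D_*\sim\sqrt{(\log d)/\pi}$. In (\ref{rep}), $\|g\|^2$ is conditionally noncentral chi-square with $d-1$ degrees of freedom and noncentrality $\theta_i^2S_{ii}$, where $S_{ii}\sim\chi_m^2$. Consequently
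\[
\alpha/q_i=\left\{(\theta_i^2+d/m)^{1/2}+o_p(1)\right\}\sqrt{(\log d)/\pi}.
\]
To first order, not knowing $\Sigma$ replaces $\theta_i^2$ in Theorem 1 by $\theta_i^2+d/m$.
\end{remark}

\subsection{The optimal correction}

We return to $z$-tests, so that $c=G^{-1}$, and put $\ell=\sqrt{2\log d}$. By (\ref{tail}), $\E A_u-c(u)$ is bounded, so
\begin{equation}\label{Dc}
\sqrt{2\pi}\,D(u)=c(u/d)-c(u)+O(1)
\end{equation}
uniformly in $u$ and $d$. Fix $\theta>0$, and let $w=1/(1+\theta^2)$ and $\rho=\sqrt{1-w}$. The next theorem shows that a vanishing perturbation of the level halves the leading term in Theorem 1. The one after it shows that nothing more can be gained.

\begin{theorem}\label{T3}
Let $\xi$ be uniform on $[0,\ell^{-1/4}]$ and independent of the data. Suppose that $\theta_i\le\theta$ for $i\in I_0$ and $q_j\le\alpha<1$ for all $j$. The weighted BH method with levels $q_je^{-\xi}$ satisfies
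\[
\FDR\le\left\{\tfrac12\theta D(\alpha)+C_\theta\,\ell^{3/4}\right\}\sum_{i\in I_0}\frac{q_i}d ,
\]
where $C_\theta$ depends only on $\theta$.
\end{theorem}

\begin{theorem}\label{T4}
Let $d\to\infty$. Suppose that $\alpha=\alpha(d)\le\alpha_0<1$, that $\log(1/\alpha)/\log d\to\gamma\in[0,\infty)$, that $\eta_d=o(\ell)$, and that
\[
1\le d_0\le\min\{d^{w(1+\gamma)},\ d-d/\log d\}.
\]
There are pairs $(\mu,\Sigma)$ with exactly $d_0$ true nulls, each having $\theta_i\le\theta$, for which
\[
\FDR\ge\left\{\tfrac12-o(1)\right\}\theta D(\alpha)\sum_{i\in I_0}\min_r\frac{\alpha_{ir}}r
\]
uniformly over stepup tests with fixed constants satisfying $e^{-\eta_d}\alpha r/d\le\alpha_{jr}\le\alpha r/d$. If $\gamma=0$, one can take $\Sigma\succeq wI$, so that $\theta_j\le\theta$ for every $j$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $\alpha$ and $\theta$. Consider stepup tests whose constants may depend on $\Sigma$ and on independent randomization. Let $K_d^*$ be the infimum of the $K$ for which some such test has $\alpha r/(dK)\le\alpha_{jr}\le\alpha r/d$ for all $j,r$, and satisfies (\ref{goal}) for all $\mu$ and all $\Sigma$ with $\max_j\theta_j\le\theta$. Then
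\[
K_d^*\sim\frac{\theta\sqrt{\log d}}{2\sqrt\pi},\qquad d\to\infty .
\]
\end{corollary}

The upper bound in the corollary is Theorem 3 with equal $q_j$. The lower bound is Theorem 4 with $\gamma=0$ and $\eta_d=\log(\theta\ell)$, applied conditionally on the randomization. When $\gamma\ge\theta^2$, Theorem 4 allows $d_0/d\to1$. At those levels, the two theorems show that the largest FDR of the randomized level $\alpha$ BH method, over all configurations with $\theta_i\le\theta$ on $I_0$, is asymptotic to $\alpha\theta D(\alpha)/2$.

Both proofs use the following representation.

\begin{lemma}\label{kernel}
Let $Z_i=\rho U+\sqrt w\,\zeta$, where $U$ and $\zeta$ are standard normal and $\zeta$ is independent of $(U,Z_{-i})$. For a stepup test with fixed constants, put $\tau=c(\alpha_{i\Ri})$. Then
\[
F_i=\int\E\left\{\frac{\alpha_{i\Ri}}{\Ri}\,k(\tau,t)\ \Big|\ U=\rho t\right\}dt,\qquad
k(c,t)=\frac\theta2\,\E\{\phi(\theta(t-A))+\phi(\theta(t+A))\},
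\]
where $A$ has the law of $|Z_i|$ given $|Z_i|\ge c$. For a constant $C$ depending only on $\theta$,
\begin{equation}\label{kb}
k(c,t)\le\frac\theta{2\sqrt{2\pi}}+\frac\theta2\phi(\theta t),\qquad k(c,t)\le Ce^{-(|t|-c)^2/C}.
\end{equation}
\end{lemma}

{\it Proof.} Given $Z_i=z$, the variable $U/\rho$ is $N(z,\theta^{-2})$. Thus $k(c,\cdot)$ is its density given $|Z_i|\ge c$. By Bayes' formula, this is its unconditional density times $\Pr(|Z_i|\ge c\mid U=\rho t)/G(c)$. Integrating out $\zeta$ in Lemma \ref{loo} gives the identity. The bounds follow from $A\ge c\ge0$ and $\Pr(A-c>x)\le e^{-x^2/2}$. \eop

The idea behind Theorem 3 is that $k(\tau,t)$ is appreciable only when $\tau$ is near $|t|$, and at most levels the threshold cannot follow $|t|$ on both half-lines at once. Convexity of $-\log G$ and averaging over nearby levels are also used by \citet{W26}, for bounds on the Simes test.

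\medskip
{\it Proof of Theorem 3.} By Lemma \ref{loo}, we may assume that $d$ is large. Fix $i\in I_0$. The residual of $Z_i$ given $Z_{-i}$ has variance $w_i\ge w$. On an enlarged probability space we split off an independent normal part of variance $w$, obtaining the representation in Lemma \ref{kernel} with all variables jointly normal. Regress $Z_{-i}$ on $U$ and condition on the residuals. At $U=\rho t$, each $Z_j$, $j\ne i$, is now an affine function of $t$, so $-\log P_j(t)$ is convex in $t$. Write $R(t,\xi)$ for $\Ri$, and set
\[
\eta=\ell^{-1/4},\quad\delta=\ell^{-1/2},\quad M=\log\ell,\quad n(c)=dG(c)/q_i,\quad
I=[\max\{c(q_i),\ell^{3/4}\},\ c(q_i/d)].
\]
By (\ref{tail}), the length $|I|$ is at most $\ell$. Call $(t,\xi)$ \emph{matched} if $|t|\in I$ and
\[
n(|t|+M)\le R(t,\xi)\le n(|t|-M).
\]

The threshold $\tau$ is within $2$ of $n^{-1}(R(t,\xi))\in[c(q_i),c(q_i/d)]$. By (\ref{kb}), points with $|t|\notin I$ contribute $O(\ell^{3/4})$ to $\int k(\tau,t)\,dt$. The other unmatched points contribute at most $2\ell Ce^{-(M-2)^2/C}=O(1)$. In view of the first bound in (\ref{kb}), (\ref{Dc}) and $D(q_i)\le D(\alpha)$, it suffices to prove
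\begin{equation}\label{leb}
\E_\xi\big|\{t:(t,\xi)\text{ is matched}\}\big|\le|I|+O(\ell^{3/4}),
\end{equation}
where $|\cdot|$ denotes Lebesgue measure. We may assume that $I$ is nonempty.

Let $t\in I$ and $\xi\in[0,\eta]$ satisfy $r:=R(t,\xi)\ge n(t+M)$. There are $r-1$ indices $j\ne i$ with $P_j(t)\le q_je^{-\xi}r/d$. Let $\mathcal J$ be the set of those for which
\[
P_j(t+3M)>e^{\delta/2}q_je^{-\xi}r/d .
\]
Call $t$ \emph{unstable} if $\#\mathcal J\ge\delta r/4$ for some such $\xi$.

Suppose that $t$ is unstable, and take the corresponding $\xi$, $r$ and $\mathcal J$. For $j\in\mathcal J$, the convex function $-\log P_j$ drops by more than $\delta/2$ on $[t,t+3M]$. Hence, for every $t'\le0$ and large $d$,
\[
P_j(t')\le P_j(t)e^{-\delta t/(6M)}\le\frac{q_jr}d\,e^{-\ell^{1/4}/(6M)}\le\frac{q_je^{-\eta}\,\#\mathcal J}d .
\]
Thus $R(t',\xi')\ge\#\mathcal J\ge\delta n(t+M)/4>n(t+2M)$ for all $\xi'\in[0,\eta]$, using (\ref{tail}). So no $t'\le-(t+3M)$ is ever matched.

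Let $t^\circ$ be the infimum of the unstable points, or $\max I$ if there are none. Negative matched points have $|t|\le t^\circ+3M$. Together with the positive points of $I$ above $t^\circ$, they have measure at most $|I|+3M$.

It remains to treat $t\in I$ with $t<t^\circ$. Let $\xi\in[\delta,\eta]$ satisfy $r=R(t,\xi)\ge n(t+M)$. Then $r':=r-\#\mathcal J\ge(1-\delta/4)r\ge e^{-\delta/2}r$. The $r'-1$ indices left after removing $\mathcal J$ have $P_j(t+3M)\le q_je^{-(\xi-\delta)}r'/d$. Therefore
\begin{equation}\label{shift}
R(t+3M,\xi-\delta)\ge r'\ge r/2>n(t+2M).
\end{equation}
Let $a(t)$ and $b(t)$ be the measures of the sets of $\xi\in[0,\eta]$ with $R(t,\xi)\ge n(t+M)$ and with $R(t,\xi)>n(t-M)$, respectively. By (\ref{shift}), $b(t+3M)\ge a(t)-\delta$. The set of $\xi$ matched with $t$ thus has measure
\[
a(t)-b(t)\le b(t+3M)-b(t)+\delta .
\]
Integrate over $[\min I,t^\circ)$ and divide by $\eta$. Since $0\le b\le\eta$, the result is at most $3M+\ell\delta/\eta=O(\ell^{3/4})$. This proves (\ref{leb}). \eop

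The next proof follows \citet{D26} and \citet{L26} in using false nulls to steer the threshold through a common factor. Here the steering must work over a range of length proportional to $\ell$, although every coordinate keeps its own independent noise.

\medskip
{\it Proof of Theorem 4.} Fix $\sqrt\gamma<a<b<\sqrt{1+\gamma}$ and $\epsilon\in(0,1)$. Choose $v\in(0,w]$ with $(1-v)a^2>\gamma$, taking $v=w$ if $\gamma=0$. Choose $\delta>0$ with $\delta^2<1-v$ and $\delta b<(1-v)a$. Put
\[
\lambda=1+\delta\rho,\qquad s=\sqrt{\lambda^2-v},\qquad\sigma=\sqrt{1-v-\delta^2},\qquad\epsilon'=\delta\rho\epsilon/4 .
\]
Let $n(c)=dG(c)/\alpha$ for real $c$, and define $c_r$ by $n(c_r)=r$. Let $x_0=\sqrt{1-v}\,a\ell$, $n_0=\lfloor n(x_0)\rfloor$, $B=\lceil\ell\rceil$ and $b_B=\sqrt{2\log B}$. Then $n(b\ell)\to\infty$, and $Bn_0=d^{1+\gamma-(1-v)a^2+o(1)}=o(d/\log d)$.

{\it Step 1: the model.} With $U$, the $W_k$ and all the $\zeta$'s independent standard normal, take three groups of statistics:
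\begin{align*}
Z_i&=\rho U+\sqrt w\,\zeta_i&&\text{for the $d_0$ true nulls},\\
Z_{jk}&=sc_j-\delta U+\sigma(W_k-b_B)+\sqrt v\,\zeta_{jk}&&\text{for } 1\le j\le n_0,\ 1\le k\le B,\\
Z_l&=\alpha/d^2+\zeta_l&&\text{for the remaining indices}.
\end{align*}
All variances are $1$, and the last two groups have positive means for large $d$. The true nulls have $w_i\ge w$, and $\Sigma\succeq vI$.

Let $H(y)=\sum_{j\le n_0}\Pr(sc_j+\sqrt v\,\zeta\ge y)$. For large $d$,
\begin{equation}\label{H}
H(\lambda c)\le n(c)\ \text{ for all }c,\qquad H(\lambda c)\ge n(c)/2\ \text{ for }a\ell\le c\le b\ell+1 .
\end{equation}
To see this, put $X=(\lambda c-\sqrt v\,\zeta)/s$, so that $H(\lambda c)=\E\lfloor n(\max\{X,x_0\})\rfloor$. With $\zeta'$ another independent standard normal,
\[
\E\,n(X)=(2d/\alpha)\Pr(s\zeta'+\sqrt v\,\zeta\ge\lambda c)=n(c),
\]
which gives the upper bound. Weighting the law of $\zeta$ by $n(X)/n(c)$ amounts to conditioning on the event in this display. Under that conditioning, $\zeta=\sqrt v\,c/\lambda+O_p(1)$, so $X=sc/\lambda+O_p(1)$, uniformly in $c\ge0$. Since $\sqrt{1-v}<s/\lambda<1$, the weighted probability of $x_0\le X\le b\ell$ tends to $1$ on the stated range. There $\lfloor n(X)\rfloor\sim n(X)$, which gives the lower bound.

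{\it Step 2: the threshold.} Fix $i\in I_0$. Condition on $U=\rho t$, with $a\ell\le t\le b\ell$, and on values of the $W_k$ with
\[
|\max_kW_k-b_B|\le\epsilon',\qquad\min_kW_k\ge-2b_B .
\]
This event is independent of $U$ and has probability tending to $1$. The statistics are now independent. We claim that, uniformly in the conditioning values and in the test,
\begin{equation}\label{track}
\Pr\{t-\epsilon\le\tau\le t+2\epsilon\}\to1,\qquad\tau=c(\alpha_{i\Ri}).
\end{equation}

Let $r^*=\lceil n(t+\epsilon)\rceil$, which tends to infinity. By (\ref{tail}) and $\eta_d=o(\ell)$, for large $d$ we have $t+\epsilon/2\le c_{r^*}\le t+\epsilon$, and every critical value at rank $r^*$ is at most $c_{r^*}+\epsilon'/2$. Take the $k$ that maximizes $W_k$. By (\ref{H}), (\ref{tail}) and $\lambda\le2$, the expected number of $Z_{jk}$ above these critical values is at least
\[
H(c_{r^*}+\delta\rho t+3\epsilon'/2)\ge H(\lambda c_{r^*}-\epsilon'/2)\ge n(c_{r^*}-\epsilon'/4)/2\ge2r^* .
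\]
By Chebyshev's inequality, $\Ri\ge r^*$ with probability tending to $1$, and then $\tau\le t+2\epsilon$.

Next let $r\le d$ satisfy $c_r<t-\epsilon$. We bound the expected number of statistics with absolute value at least $c_r$.
\begin{itemize}
\item The conditional density of a true null is at most $w^{-1/2}e^{U^2/2}\phi$. The first group therefore contributes at most
\[
d_0w^{-1/2}d^{\rho^2b^2}\alpha r/d\le d^{-\rho^2(1+\gamma-b^2)+o(1)}\,r=o(r).
\]
\item The upper tails of the second group contribute at most $Bn(y)$, where $y=(c_r+\delta\rho t-\epsilon')/\lambda$. Here $y\ge c_r+\epsilon'$, and $y$ is at least a positive constant times $\ell$. So $Bn(y)\le Be^{-\epsilon'(y-\epsilon')}r=o(r)$.
\item The conditional means in the second group are at least $(1-v)a\ell-\delta b\ell-3b_B\ge0$. Their lower tails thus contribute at most $Bn_0G(c_r)=o(r)$.
\item The third group contributes at most $d\{G(c_r)+\alpha/d^2\}\le\alpha_0r+1/d$.
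\end{itemize}
The total is at most $\{\alpha_0+o(1)\}r$. By the Chernoff bound, the count reaches $r-1$ with probability at most $e^{-\kappa r}$, where $\kappa>0$ depends only on $\alpha_0$. These probabilities sum to $o(1)$, because $r>n(b\ell)\to\infty$. As $\alpha_{jr}\le\alpha r/d$, it follows that $\tau\ge c_{\Ri}\ge t-\epsilon$ with probability tending to $1$. This proves (\ref{track}).

{\it Step 3: conclusion.} In Lemma \ref{kernel}, $A-c\to0$ in probability as $c\to\infty$. On the event in (\ref{track}) we therefore have $k(\tau,t)\ge\frac12\theta\phi(2\theta\epsilon)-o(1)$. Integration over $a\ell\le t\le b\ell$ gives
\[
F_i\ge\left\{\tfrac12\theta\phi(2\theta\epsilon)-o(1)\right\}(b-a)\ell\,\min_r\frac{\alpha_{ir}}r .
\]
By (\ref{Dc}), $D(\alpha)\sim\phi(0)(\sqrt{1+\gamma}-\sqrt\gamma)\ell$. Letting $a\downarrow\sqrt\gamma$, $b\uparrow\sqrt{1+\gamma}$ and $\epsilon\downarrow0$ sufficiently slowly with $d$ completes the proof. \eop

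\section{Further discussion}

\subsection{Equi-correlated multivariate normal}

If all correlations equal $\rho_0\in[0,1)$, then
\[
\theta_i^2=\frac{(d-1)\rho_0^2}{(1-\rho_0)\{1+(d-1)\rho_0\}}\le\frac{\rho_0}{1-\rho_0},
\]
and the method of Theorem 1 is the ordinary BH method at a reduced level. On the $p$-value scale, the $r$th constant of Sarkar's $z$-test method is $G(\sqrt w\,c(r\alpha_1))$, where $\alpha_1=G(c(\alpha/d)/\sqrt w)$ and $w$ is the common value of the $w_i$.

Take $d=1000$, $\alpha=0.05$ and $w=1/2$, so that $\rho_0\approx0.5$. Then $D(\alpha)\approx0.774$ and $K_i\approx1.77$, whereas $L_d\approx7.49$. The bound of \citet{W26} quoted in Section 1 requires a divisor of about $15.6$. The table gives the critical constants in units of $10^{-5}$.

\begin{center}
\begin{tabular}{lrrrr}
\hline
& $r=1$ & $r=10$ & $r=100$ & $r=1000$\\
\hline
\citet{S23} & 5.0 & 16 & 53 & 180\\
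\citet{BY01} & 0.67 & 6.7 & 67 & 670\\
BH calibrated by \citet{W26} & 0.32 & 3.2 & 32 & 320\\
Theorem 1 & 2.8 & 28 & 280 & 2800\\
\hline
\end{tabular}
\end{center}

Sarkar's constants are larger at the first few ranks, so his method is not dominated on every data set. For fixed $w$ and $\alpha$, the loss at rank $1$ is a factor $O(\sqrt{\log d})$, while the gain at rank $d^\beta$ is a factor $d^{(1-w)\beta+o(1)}$.

\subsection{FDR controlled variable selection}

Consider a Gaussian linear model with an $n\times d$ design matrix $X$ of rank $d<n$, and let $A=X'X$. The usual $t$-tests of the coefficients fall under Theorem 1, with $m=n-d$ and $\theta_i^2=A_{ii}(A^{-1})_{ii}-1$, the variance inflation factor minus one. Hence the level $\alpha$ BH method applied to
\[
\left[1+D(\alpha)\{A_{ii}(A^{-1})_{ii}-1\}^{1/2}\right]P_i,\qquad i=1,\ldots,d,
\]
satisfies (\ref{goal}) for every such design. Each multiplier reflects only that variable's own collinearity, and a variable orthogonal to the others keeps its $p$-value.

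\section{Concluding remarks}

For stepup tests, the price of the guarantee (\ref{goal}) under bounded multiple correlations is of order $\sqrt{\log d}$. The same order is achieved when the whole covariance matrix is estimated.

The optimality statement has three limits. First, without randomization we have located the best divisor only between $\frac12\theta D(\alpha)$ and $\theta D(\alpha)$, to first order. Second, at a fixed level the lower bound concerns (\ref{goal}). If only $\FDR\le\alpha$ is required for $z$-tests, the dimension-free divisor from \citet{W26} is eventually smaller than that of Theorem 1, although for $\alpha=0.05$ and $\theta_i\le1$ this cannot happen before $d=10^{290}$. Third, methods with data-dependent calibration, such as that of \citet{FL22}, lie outside the class in Theorem 4.

Finally, Theorem 2 requires $m\ge d$, as Hotelling's test does. When $m<d$, all the sample multiple correlations equal one, and a different measure of dependence would be needed.

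\end{document}
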